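\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Law}{\mathrm{Law}}

\title{On the identification of reversible diffusions\\ from quantized observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A smooth, stationary, reversible diffusion on a complete Riemannian manifold of dimension at least two is
sampled at integer times. Only one bit is recorded each time: whether it lies in a bounded open set $D$.
We prove that, for a generic smooth $D$, the law of these bits determines the manifold, the metric, the
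drift and $D$ itself, in the sense that every other such diffusion with the same output projects onto the true one.
For arbitrary almost everywhere continuous quantizers we characterize the reversible models that
cannot be told apart. For compact families of models on a closed manifold and a generic true $D$, we deduce that maximum
likelihood is consistent up to coverings.
\end{abstract}

\section{Formulation of the problem}

When a system is seen through a coarse sensor, one must first decide whether the law of the readings
determines the system at all. R\'asonyi \cite{r} proved that it does for a Gaussian AR(1) process rounded to
integers, and deduced that the maximum likelihood estimator is consistent. In that setting the quantizer is
known and three numbers are not. A stationary Gaussian AR(1) process with coefficient in $(0,1)$ is a sampled
Ornstein--Uhlenbeck process, the simplest reversible diffusion. We ask what happens for a general
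reversible diffusion, when neither the dynamics, nor the state space, nor the quantizer is known.

Let $X$ be the stationary diffusion on a Riemannian manifold $(M,g)$ with generator
\begin{equation}\label{gen}
L=\Delta-\nabla V\cdot\nabla .
\end{equation}
Every reversible elliptic diffusion with smooth coefficients has such a generator, $g$ being the inverse of its
matrix of second-order coefficients. We sample at integer times, since any other step can be absorbed into $g$.
The coarsest possible quantizer is the indicator $1_D$ of a set $D\subset M$.

\begin{question}\label{q}
Does $\Law(1_D(X_n),\,n\in\mathbb{N})$ determine $M$, $g$, $V$ and $D$?
\end{question}

Experience with hidden Markov models suggests a negative answer. Two finite chains have the same output as soon as
they are related by a suitable linear change of basis, see \cite{blk,iak}. Reversibility does not help: a symmetric
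transition matrix with positive entries may be conjugated by any small rotation which fixes the constants and
commutes with $1_D$. Accordingly, nonparametric identification results usually require the observation to
separate the hidden states, through linearly independent emission laws \cite{gcr} or an injective mixing map
\cite{halva}. One bit cannot do this. Binary data are treated in \cite{hyt}, for a linear Gaussian model with a
known link function.

For multidimensional diffusions, \cite{nickl} identifies an isotropic diffusivity from exact observations at
a fixed time step. In dimension one, recovering a diffusion from its excursions away from a point belongs to
Krein's theory of strings, see \cite{kw}. In \cite{gross} an unknown subset of a torus is recovered by means of
a known process, such as Brownian motion with a suitable drift. The closest results in method come from
inverse problems: a manifold is determined by its boundary spectral data \cite{bk}, or by the response of its wave
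equation in an open set \cite{hlos}. Those data are indexed by the individual points of the observation set.
Ours do not distinguish any two points of $D$.

One ambiguity cannot be avoided, since any model may be enlarged by an independent coordinate which the sensor
ignores. So the best possible answer to Question \ref{q} is that every model with the same output projects onto
the true one.

In Section \ref{two} we characterize equality of output laws for diffusions \eqref{gen} on complete manifolds and
almost everywhere continuous quantizers (Theorem \ref{main}). This gives the best possible answer for
quantizers having no symmetry, in a metric sense, which we call rigid (Corollary \ref{full}).
Section \ref{three} shows that the following quantizers are rigid:
\begin{itemize}
\item the indicator of a generic bounded smooth open set, for every complete metric in dimension at least two;
\item the signs, or the integer parts, of the coordinates, for every complete metric on $\mathbb{R}^m$;
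\item every almost everywhere continuous quantizer that is not almost everywhere constant, for a generic metric on a closed surface of negative Euler
characteristic.
\end{itemize}
Section \ref{four} deals with maximum likelihood. The proofs use reversibility in an essential way, and
they give no rates of convergence.

\section{Identification of the state space and the dynamics}\label{two}

By a \emph{model} we mean a quadruple $(M,g,V,\kappa)$ satisfying the next two assumptions.

\begin{assumption}\label{a1}
$(M,g)$ is a smooth, connected, complete Riemannian manifold without boundary, $V\in C^\infty(M)$, and
$\mu:=e^{-V}\mathrm{vol}_g$ is a probability measure.
\end{assumption}

\begin{assumption}\label{a2}
The quantizer $\kappa$ is a Markov kernel from $M$ to a Polish space $\mathsf{Y}$. The map $x\mapsto\kappa(x)$ is
weakly continuous at almost every $x\in M$.
\end{assumption}

Under Assumption \ref{a1}, $L$ is essentially self-adjoint on $C_c^\infty(M)\subset L^2(\mu)$, the diffusion does not
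explode, and its transition operators are $e^{tL}$. We let $X_0$ have law $\mu$. Given $X$, the outputs $Y_n$, $n\geq 0$,
are independent with laws $\kappa(X_n)$.

\begin{remark}{\rm
Assumption \ref{a2} holds for $Y_n=q(X_n)$ whenever $q$ is locally constant off a closed null set. It
also allows noisy readings, with an unknown noise mechanism.}
\end{remark}

For $u\in C_b(\mathsf{Y})$ put $w_u(x):=\int u\,d\kappa(x)$. For $a\in\mathbb{R}$ let $O(u,a)$ be the
interior of $\{w_u>a\}$. The closures of these sets are called the \emph{cells} of $\kappa$. For the indicator
of a smooth open set $D$, the non-trivial cells are $\overline{D}$ and $M\setminus D$. At every continuity point
$x$ of $\kappa$,
\begin{equation}\label{cells}
w_u(x)=\sup\{a:\ x\in\overline{O(u,a)}\}.
\end{equation}

A partition of $M$ into closed classes is \emph{equidistant} if, for every class $K$, the function
$\dist(\cdot,K)$ is constant on each class. The distance to any union of classes is then constant on classes, too.
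We write $x\sim y$ if $x,y$ are in the same class. Closed balls being compact, we have the lifting property
\begin{equation}\label{lift}
x\sim y,\ x'\in M\quad\Longrightarrow\quad d(y,y')\leq d(x,x')\ \mbox{ for some }y'\sim x'.
\end{equation}
The orbits of a closed group of isometries are the basic example.

A map onto a metric space is a \emph{submetry} if it takes each closed ball onto the closed ball of the same
radius around the image of the centre. The fibres of a submetry form an equidistant partition. Conversely, the
classes of an equidistant partition form a metric space under $d(K,K'):=\dist(x,K')$, $x\in K$, and the
quotient map is a submetry. See \cite{kl,mr} for background.

\begin{definition}
The quantizer is \emph{rigid} if the only equidistant partition of $M$ for which every cell is a union
of classes is the partition into points.
\end{definition}

Rigidity depends on $g$ and $\kappa$ but not on $V$.

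Consider now two models $(M,g,V,\kappa)$ and $(M',g',V',\kappa')$, possibly of different dimensions, with the same
output space. We work on the disjoint union $\hat M:=M\sqcup M'$, with measure $\hat\mu:=\mu+\mu'$ and infinite
distance between the two components. The symbols $L$, $\kappa$, $w_u$, $O(u,a)$ will refer to $\hat M$. Set
$s:=1_M-1_{M'}$.

\begin{lemma}\label{proj}
If the two output laws agree, then there is an orthogonal projection $\Pi$ in $L^2(\hat\mu)$ with $\Pi 1=1$ and
$\Pi s=0$ which commutes with every bounded Borel function of $L$ and with multiplication by every $w_u$.
\end{lemma}
\begin{proof}
Put $P:=e^{L}$. Let $\Pi$ project onto the closed span $\mathcal{R}$ of the functions
$$
w_{u_0}Pw_{u_1}P\cdots Pw_{u_n},\qquad n\geq 0,\ u_j\in C_b(\mathsf{Y}).
$$
The scalar product of such a function with $s$ is $E\prod_j u_j(Y_j)-E\prod_j u_j(Y_j')=0$.
Hence $\Pi s=0$, and clearly $1\in\mathcal{R}$.

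The space $\mathcal{R}$ is invariant under each $w_uP$, in particular under $P$. Since $P$ is self-adjoint, $\Pi$
commutes with $P$, and therefore with the bounded Borel functions of $L=\ln P$. Since $P$ is also injective,
$P\mathcal{R}$ is dense in $\mathcal{R}$. So $\mathcal{R}$ is invariant under the self-adjoint operator $w_u$,
which thus commutes with $\Pi$.
\end{proof}

Let $\mathcal{F}$ be the family of measurable sets $A\subset\hat M$ such that multiplication by $1_A$ commutes with $\Pi$.
It is a $\sigma$-field containing the null sets. By the spectral theorem, a bounded real function commutes with
$\Pi$ if and only if it is $\mathcal{F}$-measurable.

The next lemma is the point where diffusions differ from finite chains. It uses two facts about the
wave equation $\partial_t^2z=Lz$. Let $O$ be open, $\tau>0$ and $O_\tau:=\{\dist(\cdot,O)<\tau\}$.
\begin{itemize}
\item[(W1)] \emph{Finite speed of propagation} \cite{ch}. If $\varphi\in L^2$ vanishes on $O_\tau$, then
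$\cos(t\sqrt{-L})\varphi$ vanishes on $O$ for $|t|<\tau$.
\item[(W2)] \emph{Tataru's unique continuation theorem} \cite{tataru}; see \cite{kkl,hlos} for this global form.
A smooth solution $z$ which vanishes on $(-\tau,\tau)\times O$ vanishes wherever $\dist(x,O)<\tau-|t|$.
\end{itemize}
Recovering distances from (W1) and (W2) is the idea of the boundary control method \cite{bk}.

\begin{lemma}\label{wave}
If $O\in\mathcal{F}$ is open, then $\dist(\cdot,O)$ is $\mathcal{F}$-measurable.
\end{lemma}
\begin{proof}
Fix $\tau>0$ and define
$$
\mathcal{N}:=\{\varphi\in L^2(\hat\mu):\ 1_O\cos(t\sqrt{-L})\varphi=0\mbox{ for all }|t|<\tau\}.
$$
By Lemma \ref{proj}, $\Pi\mathcal{N}\subset\mathcal{N}$. We claim that $\mathcal{N}$ consists exactly of the
functions vanishing on $O_\tau$. One inclusion is (W1).

For the other, let $\varphi\in\mathcal{N}$. Convolve
$\cos(t\sqrt{-L})\varphi$ in $t$ with a mollifier supported in $(-\varepsilon,\varepsilon)$, and call the result $z_\varepsilon$.
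This function and its time derivatives lie in the domain of every power of $L$, so it is a smooth solution
by elliptic regularity. It vanishes on $O$ for $|t|<\tau-\varepsilon$. By (W2), $z_\varepsilon(0,\cdot)$ vanishes on
$O_{\tau-\varepsilon}$. Since $z_\varepsilon(0,\cdot)\to\varphi$ in $L^2$, the claim follows.

Being self-adjoint, $\Pi$ commutes with the orthogonal projection onto $\mathcal{N}$, which is multiplication by
$1-1_{O_\tau}$. Hence $O_\tau\in\mathcal{F}$ for all $\tau$.
\end{proof}

\begin{theorem}\label{main}
Two models satisfying Assumptions \ref{a1} and \ref{a2} have the same output law if and only if there are a metric
space $B$, submetries $\pi:M\to B$, $\pi':M'\to B$ and a kernel $\kappa_B$ from $B$ to $\mathsf{Y}$ such that
$$
\Law(\pi(X_t),\,t\geq 0)=\Law(\pi'(X'_t),\,t\geq 0)
$$
and $\kappa=\kappa_B\circ\pi$, $\kappa'=\kappa_B\circ\pi'$ almost everywhere. In this case $\pi,\pi'$ can be
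chosen so that all cells of $\kappa,\kappa'$ are unions of fibres.
\end{theorem}
\begin{proof}
The condition is clearly sufficient. Suppose that the output laws agree. For $x,y\in\hat M$ write $x\sim y$ if
$F(x)=F(y)$ for all bounded, continuous, $\mathcal{F}$-measurable $F$.

By the Lindel\"of property of
$\hat M\times\hat M$ and its open subsets, countably many such functions $F_1,F_2,\ldots$ define the same relation.
Put $\mathbf{F}:=(F_j)_{j\geq 1}$. If an open set $U$ is a union of classes, then
$U=\mathbf{F}^{-1}(\mathbf{F}(U))$ and $\mathbf{F}(U)$ is $\sigma$-compact. Hence
\begin{equation}\label{sat}
\mbox{every open union of classes belongs to }\mathcal{F}.
\end{equation}
Moreover, if $O\in\mathcal{F}$ is open, then $e^{-\dist(\cdot,O)}$ is continuous, and it is $\mathcal{F}$-measurable by Lemma
\ref{wave}. So $\dist(\cdot,O)$ is constant on classes.

\emph{The partition is equidistant.} Let $K$ be the class of a point $z$. The open sets
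$$
U_n:=\{x:\ |F_j(x)-F_j(z)|<1/n\mbox{ for }j\leq n\}
$$
belong to $\mathcal{F}$, and their closures decrease to $K$. As closed balls are compact, $\dist(\cdot,U_n)$
increases to $\dist(\cdot,K)$. Thus the latter function, with values in $[0,\infty]$, is constant on classes.

\emph{Every class meets both components.} If no class met both, then $M\in\mathcal{F}$ by \eqref{sat}, and
we would get $s=s\,\Pi 1=\Pi s=0$, which is absurd. So $x\sim x'$ for some $x\in M$, $x'\in M'$. Any class is at the same
distance from $x$ and $x'$, and one of these two distances is finite. Hence it meets both $M$ and $M'$.

It follows that the set $B$ of classes is a metric space under $d(K,K')=\dist(x,K')$, $x\in K$, and that the
quotient map $\hat\pi:\hat M\to B$ restricts to submetries $\pi$, $\pi'$ on the two components.

\emph{The projected processes have the same law.} Let $\phi_0,\ldots,\phi_n\in C_b(B)$ and $G_j:=\phi_j\circ\hat\pi$.
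By \eqref{sat}, each $G_j$ commutes with $\Pi$. Since $\Pi1=1$, the function
$G_0e^{t_1L}G_1\cdots e^{t_nL}G_n$ lies in the range of $\Pi$, so it is orthogonal to $s$.
This is the equality of the finite-dimensional distributions.

\emph{The quantizers factor through $B$.} By Assumption \ref{a2}, $O(u,a)$ differs from
$\{w_u>a\}\in\mathcal{F}$ by a null set, so it belongs to $\mathcal{F}$. Its closure is the zero set of
$\dist(\cdot,O(u,a))$ and is thus a union of classes. By \eqref{cells}, $\kappa$ takes the same value at
equivalent continuity points. Choose increasing compact sets $C_n$ of continuity points whose union has full
measure. On each $C_n$ the map $\kappa$ factors through a continuous map on $\hat\pi(C_n)$. These maps define a Borel
kernel $\kappa_B$ on $\bigcup_n\hat\pi(C_n)$, which we extend by a constant.
\end{proof}

\begin{corollary}\label{full}
Let two models satisfying Assumptions \ref{a1} and \ref{a2} have the same output law, and let $\kappa$ be rigid. Then there is a submetry
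$\Phi:M'\to M$ such that $\Phi(X')$ has the law of $X$ and $\kappa'=\kappa\circ\Phi$ almost everywhere. Furthermore:
\begin{itemize}
\item[(i)] $\dim M'\geq\dim M$, and in the case of equality $\Phi$ is a Riemannian covering.
\item[(ii)] If $\kappa'$ is also rigid, or if the dimensions agree and $M$ is simply connected, then $\Phi$ is
an isometry and $V'=V\circ\Phi$.
\end{itemize}
\end{corollary}
\begin{proof}
By rigidity, the submetry $\pi$ of Theorem \ref{main} is injective, hence an isometry. Take
$\Phi:=\pi^{-1}\circ\pi'$. It carries $X'$ to $X$ in law, in particular $\mu'$ to $\mu$, so
$\kappa'=\kappa\circ\Phi$ almost everywhere.

A submetry between Riemannian manifolds is a $C^{1,1}$ Riemannian submersion \cite{bg}. This gives the inequality
in (i). In equal dimensions $\Phi$ is a local isometry, and so a covering by completeness. In both cases of (ii),
$\Phi$ is injective. It is then an isometry, smooth by the Myers--Steenrod theorem, and $V'=V\circ\Phi$ because
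it carries $\mu'$ to $\mu$.
\end{proof}

\begin{remark}{\rm
Without rigidity, even a coordinate which drives the observed one may be unidentifiable. Let $a,b$ be
smooth functions on $\mathbb{R}$ lying between two positive constants, and consider
$$
H_{a,b}:=-\partial_x^2-a(x)\partial_y^2+x^2+b(x)y^2
$$
in $L^2(\mathbb{R}^2)$. Let $\psi>0$ be its normalized ground state, with eigenvalue $\lambda$. The operator
$-\psi^{-1}(H_{a,b}-\lambda)\psi$ has the form \eqref{gen}, with $g=dx^2+dy^2/a(x)$ and $\mu=\psi^2dx\,dy$.
Unless $b/a$ is constant, $\psi$ is not a product, so the drift of $x$ depends on $y$.

The Fourier transform in $y$ turns $H_{a,b}$ into $H_{b,a}$, matches their ground states and commutes with functions
of $x$. So the first coordinates of the two diffusions have the same law. For $a=1$ and $b=2+\sin x$, one metric is
flat and the other is not.}
\end{remark}

\section{Rigid quantizers}\label{three}

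Throughout this section $(M,g)$ is as in Assumption \ref{a1} and $m:=\dim M$. We equip $C^\infty(M)$ with the
Whitney topology, in which residual sets are dense. Together with Corollary \ref{full}, the next theorem answers
Question \ref{q} for generic $D$.

\begin{theorem}\label{bit}
Let $m\geq 2$. There is a residual set of functions $f\in C^\infty(M)$, depending only on $g$, with the following
property. If $D:=\{f>0\}$ is bounded and $\emptyset\neq D\neq M$, then $1_D$ satisfies Assumption \ref{a2} and is rigid.
\end{theorem}

The set $D$ may be arbitrarily small. The proof needs three lemmas. In the first one, part (a) is a
form of the homothetic transformation lemma, cf.\ \cite{mr}.

\begin{lemma}\label{geo}
Consider an equidistant partition of $M$.
\begin{itemize}
\item[(a)] Let $p,p'$ be isolated points of a class $K$, possibly equal, and let $r>0$ be small enough. For each
unit vector $v\in T_pM$ there is a unit vector $w\in T_{p'}M$ with $\exp(rv)\sim\exp(rw)$. For every such $w$, we have
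$\exp(tv)\sim\exp(tw)$ for $0\leq t\leq r$.
\item[(b)] If each point in a neighbourhood of some $p$ forms a class by itself, then all classes are points.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take $r$ below the injectivity radii at $p$ and $p'$, and so small that neither point has another point of $K$
within distance $2r$. Put $x_t:=\exp(tv)$, so that $\dist(x_t,K)=t$ for $t\leq r$. By \eqref{lift} there is
$y\sim x_r$ with $d(p',y)\leq r$. Since $\dist(y,K)=r$, we get $y=\exp(rw)$ for a unit vector $w\in T_{p'}M$.

Given any such $y$, \eqref{lift} provides $y_t\sim x_t$ with $d(y,y_t)\leq r-t$. Some point of $K$ is at distance $t$
from $y_t$. It is within $2r$ of $p'$, so it is $p'$. Thus $y_t$ lies on the unique minimal geodesic from $p'$
to $y$, and $y_t=\exp(tw)$.

(b) Let $x\sim y$ and $x\neq p$. Pick $z\neq p$ close to $p$ on a minimal geodesic from $p$ to $x$. Since $\{p\}$
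and $\{z\}$ are classes, $d(p,y)=d(p,x)$ and $d(z,y)=d(z,x)$. So following this geodesic up to $z$, and then a
minimal one to $y$, gives a shortest path. Such a path has no corner at $z$, hence $y=x$.
\end{proof}

We shall use the multijet transversality theorem, in its version for smooth maps into a multijet bundle
(see Section 6 of \cite{michor}). It has the following consequence. Let $Z$ be a second countable manifold of
configurations, each of which determines, smoothly, $k$ distinct points of $M$. Impose $c$ smooth equations on the
configuration and on the jets of $f$ at these points, possibly together with open conditions. Suppose that the
equations have independent differentials in the jet variables. Then, for a residual set of $f$, the
configurations satisfying them form a manifold of dimension $\dim Z-c$. In particular, there are countably many if
$c=\dim Z$ and none if $c>\dim Z$.

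From now on, ``generic'' means ``in a residual set''. Generically, $0$ is a regular value of $f$. We then put
$S:=\{f=0\}$ and denote by $\rho$ the signed distance to $S$, positive in $D$. It is smooth near $S$.

\begin{lemma}\label{touch}
For generic $f$ the following holds. If $D$ is bounded and $\emptyset\neq D\neq M$, then the largest balls inscribed in
$D$ touch $S$ in only countably many points.
\end{lemma}
\begin{proof}
For $k\geq 2$ let $Z_k$ consist of the tuples $(x,\xi_1,\ldots,\xi_k)$ with $\xi_i\in T_xM\setminus\{0\}$ and
$\sum_i\xi_i=0$ for which the points
$$
p_i:=\exp_x(r\xi_i/|\xi_i|),\qquad r:=\sum_j|\xi_j|,
$$
are distinct. This is an open subset of a vector bundle of total dimension $km$. Require that $f(p_i)=0$ and that
$\nabla f(p_i)$ be parallel to the geodesic arriving at $p_i$. These are $m$ independent linear equations on the
$1$-jet at each $p_i$. So, generically, there are countably many solutions for all $k$ together.

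Now add one more unit vector at $x$, whose geodesic of length $r$ ends at a further point, and impose the same requirement there.
This adds $m-1$ dimensions and $m$ equations, so generically there is no solution.

Let $x$ maximize $\rho$ and let $r:=\rho(x)$. The minimal geodesics from $x$ to $S$ arrive orthogonally and from
inside $D$, so different ones have different endpoints. Their initial directions have $0$ in their convex hull.
Indeed, otherwise some direction would make an obtuse angle with all of them, and $\rho$ would increase along it
by the first variation formula. Write $0=\sum_{i=1}^k\lambda_iv_i$ with distinct such directions $v_i$, $\lambda_i>0$ and
$\sum_i\lambda_i=1$. Then $\xi_i:=r\lambda_iv_i$ gives one of the countably many solutions in $Z_k$. By the
previous paragraph, there is no further minimal geodesic from $x$ to $S$.
\end{proof}

The next statement is in the spirit of Takens' embedding theorem \cite{takens}.

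\begin{lemma}\label{jets}
For generic $f$ the following holds. Let $p,p'\in S$, and let $v\in T_pM$, $w\in T_{p'}M$ be unit vectors with
$\rho(\exp tv)=\rho(\exp tw)$ for all small $t>0$. If $v$ is not normal to $S$, then $p=p'$. If $p=p'$, then $v=w$.
\end{lemma}
\begin{proof}
Let $a_k(v)$ be the $k$th Taylor coefficient of $t\mapsto\rho(\exp tv)$, and let $v^\top$ be the projection of $v$ to
$T_pS$. In normal coordinates at $p$, the hypersurface $S$ is a graph over $T_pS$. Changing $f$ by $O(|x|^{k+1})$
changes this graph, and hence $\rho$, by $O(|x|^{k+1})$. So $a_k(v)$ is a smooth function of $v$ and of the
$k$-jet of $f$ at $p$.

Add to $f$ a homogeneous polynomial $\eta$ of degree $k\geq 2$. Above $y\in T_pS$, the graph moves in the direction of $-\nabla f(p)$ by
$\eta(y)/|\nabla f(p)|+O(|y|^{k+1})$. The point of $S$ nearest to $tv$ is $tv^\top+O(t^2)$. Consequently $a_j(v)$ is
unchanged for $j<k$, while
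\begin{equation}\label{tri}
a_k(v)\ \mbox{ changes by }\ \eta(v^\top)/|\nabla f(p)|.
\end{equation}

Besides the vanishing of $f$ at the base points, consider the $4m$ equations
$$
a_k(v)=a_k(w),\qquad k=3,5,\ldots,8m+1.
$$
If $p\neq p'$ and $v^\top\neq 0$, they are independent by \eqref{tri}, as we see by varying the jet at $p$ alone.
If $p=p'$ and $v^\top\neq w^\top$, they are again independent: take $\eta=\ell^k$ with $\ell$ linear and
$\ell(v^\top)\neq\ell(w^\top)$, and recall that $k$ is odd.

In each case the pairs $(v,w)$ form a manifold of dimension
at most $4m-2$, so generically there is no solution. Finally, if $p=p'$ and $v^\top=w^\top$, then $a_1(v)=a_1(w)$ shows that
the normal components agree as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bit}]
Take $f$ as in Lemmas \ref{touch} and \ref{jets}. Assumption \ref{a2} holds since $S$ is a null set. Consider an
equidistant partition for which $\{f\geq 0\}$ and $\{f\leq 0\}$ are unions of classes. Then so are $S$ and $D$,
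hence $\rho$ is constant on classes. With $R:=\max\rho$, the non-empty sets
$$
A:=\{\rho=R\},\qquad T:=\{p\in S:\ \dist(p,A)=R\}
$$
are unions of classes, too. By Lemma \ref{touch}, $T$ is countable. Let $K\subset T$ be a class. Being countable and closed, $K$ is the
closure of its isolated points, by Baire's theorem.

Let $p,p'$ be isolated points of $K$. As $m\geq 2$, we may apply Lemma \ref{geo}(a) to a unit vector $v$ tangent to $S$ at $p$.
Lemma \ref{jets} then gives $p=p'$. Hence $K=\{p\}$.

Let $x\neq p$ be close to $p$ and let $y\sim x$. Then $d(p,y)=d(p,x)=:r$, so $x=\exp(rv)$ and $y=\exp(rw)$ with unit vectors
$v,w\in T_pM$. Lemmas \ref{geo}(a) and \ref{jets} give $v=w$. Thus the classes near $p$ are points, and Lemma \ref{geo}(b)
finishes the proof.
\end{proof}

The usual quantizers need no genericity at all.

\begin{theorem}\label{round}
For every smooth complete metric on $\mathbb{R}^m$, the quantizers $x\mapsto(1_{\{x_i\geq 0\}})_{i\leq m}$ and
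$h(x):=(\lfloor x_i\rfloor)_{i\leq m}$ are rigid.
\end{theorem}
\begin{proof}
In both cases the closed coordinate half-spaces are cells. If these are unions of classes of an equidistant partition, then
the signed distances $\rho_1,\ldots,\rho_m$ to the coordinate hyperplanes are constant on classes. They vanish
simultaneously only at the origin, so $\{0\}$ is a class and equivalent points are equally far from $0$. Their
differentials at $0$ are independent, so they separate the points of a small ball around $0$. Now apply Lemma
\ref{geo}(b).
\end{proof}

\begin{corollary}
Let $X$ be the stationary solution in $\mathbb{R}^m$ of
$$
dX_t=-\Sigma\nabla V(X_t)\,dt+\sqrt{2\Sigma}\,dW_t,
$$
where $\Sigma$ is a positive definite matrix, $V$ is smooth and $\int e^{-V}dx=1$. Among all such systems,
$\Law(h(X_n),\,n\in\mathbb{N})$ determines $\Sigma$ and $V$.
\end{corollary}
\begin{proof}
Here $g=\Sigma^{-1}$. By Theorem \ref{round} and Corollary \ref{full}, two systems with the same output law are related
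by an isometry $\Phi$ between constant metrics, and $h\circ\Phi=h$ almost everywhere. So $\Phi$ is affine and fixes
the centre of every lattice cube. Hence it is the identity.
\end{proof}

For $m=1$ and quadratic $V$ this is, up to a shift by $1/2$, the identifiability result of \cite{r} for stationary processes with a positive autoregressive
coefficient. On some state spaces, genericity can be moved from the quantizer to the metric.

\begin{theorem}\label{surf}
Let $M$ be a closed surface with $\chi(M)<0$ in which no two disjoint non-empty open sets are isometric. Then every quantizer
which satisfies Assumption \ref{a2} and is not almost everywhere constant is rigid.
\end{theorem}

The hypothesis on open sets holds for a residual set of metrics, see \cite{sunada}.

\begin{proof}
Let $\pi:M\to B$ be the submetry of an equidistant partition for which the cells are unions of classes. By
\eqref{cells}, $B$ is not a point. We use the following structure theory from \cite{kl}. The fibres of $\pi$ have
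positive reach, and $B$ is an Alexandrov space of dimension at most $\dim M$. The points of $B$ with a Euclidean
tangent cone form an open dense set $B_{\mathrm{reg}}$. This set is a manifold with a Lipschitz Riemannian metric, and over it
$\pi$ is a $C^{1,1}$ Riemannian submersion.

Suppose that $\dim B=1$, so that $B$ is a circle or a segment. If it is a circle, then $M$ submerses onto it and $\chi(M)=0$, which is
excluded. If it is a segment, then the preimage of its interior is a finite union of open annuli. The two end fibres $K_0,K_1$ have empty
interior, because a submetry is an open map. A compact set of positive reach and dimension at most one is a finite disjoint union
of points, arcs and circles, see \cite{rz}. Hence $\chi(M)=\chi(K_0)+\chi(K_1)\geq 0$, which is excluded again.

So $\dim B=2$ and $\pi$ is a local isometry over $B_{\mathrm{reg}}$. Two points in a fibre over $B_{\mathrm{reg}}$ would
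have disjoint isometric neighbourhoods, so these fibres are points. By \eqref{lift} and the density of
$B_{\mathrm{reg}}$, all fibres are points.
\end{proof}

\section{Maximum likelihood from one bit per sample}\label{four}

Let $M$ be a closed connected manifold and $\Theta$ a compact metric space, not necessarily finite-dimensional. Let
$\theta\mapsto(g_\theta,V_\theta,f_\theta)$ be continuous in the $C^\infty$ topology. Suppose that Assumption \ref{a1} holds
and that $\{f_\theta=0\}$ is a null set, for every $\theta$. Put $D_\theta:=\{f_\theta>0\}$, let $X^{(\theta)}$ be the corresponding
diffusion, and define
$$
p_\theta(y_1,\ldots,y_n):=P\big(1_{D_\theta}(X^{(\theta)}_j)=y_j,\ 1\leq j\leq n\big).
$$
The bits $Y_1,Y_2,\ldots$ are generated under $\theta_*\in\Theta$, and $\tilde\theta_n$ is any maximizer of
$p_\theta(Y_1,\ldots,Y_n)$.

\begin{theorem}\label{ml}
Let $1_{D_{\theta_*}}$ be rigid for $g_{\theta_*}$. Almost surely, for every limit point $\theta$ of $\tilde\theta_n$ there is a Riemannian
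covering $\Phi:(M,g_\theta)\to(M,g_{\theta_*})$ such that $\Phi(X^{(\theta)})$ has the law of $X^{(\theta_*)}$ and
$D_\theta=\Phi^{-1}(D_{\theta_*})$ up to a null set. If $M$ is simply connected or $\chi(M)\neq 0$, then $\Phi$ is an
isometry and $V_\theta=V_{\theta_*}\circ\Phi$.
\end{theorem}

Given identifiability, the argument is classical, cf.\ \cite{leroux}. Mutual singularity of the output laws is used as in \cite{r}.

\begin{proof}
The transition density of $X^{(\theta)}$ at time $1$, relative to its invariant law, is positive and jointly continuous
in $\theta$ and the two space variables. So it lies in $[1/C,C]$ for some $C$ independent of $\theta$.
It follows that $p_\theta(y)$ is continuous in $\theta$ and that, for any two words $y,y'$,
\begin{equation}\label{sub}
C^{-1}p_\theta(y)p_\theta(y')\leq p_\theta(yy')\leq Cp_\theta(y)p_\theta(y').
\end{equation}

Let $\theta$ have an output law different from that of $\theta_*$. Both laws are stationary and mixing, hence they are
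mutually singular. The relative entropies
$$
I_k:=E\ln\frac{p_{\theta_*}(Y_1,\ldots,Y_k)}{p_\theta(Y_1,\ldots,Y_k)}
$$
are therefore unbounded, since boundedness would imply absolute continuity. Fix $k$ with $I_k>2\ln C$. By monotone
convergence, $\theta$ has an open neighbourhood $U$ with
$$
E\ln\frac{\sup_{\vartheta\in U}p_\vartheta(Y_1,\ldots,Y_k)}{p_{\theta_*}(Y_1,\ldots,Y_k)}<-2\ln C.
$$
Cut the sample into blocks of length $k$. By \eqref{sub} and the ergodic theorem, almost surely,
$$
\limsup_{n\to\infty}\frac1n\ln\frac{\sup_{\vartheta\in U}p_\vartheta(Y_1,\ldots,Y_n)}{p_{\theta_*}(Y_1,\ldots,Y_n)}<0.
$$
So $\tilde\theta_n\notin U$ for large $n$. Countably many such neighbourhoods cover all parameters with a wrong output law.
Hence, almost surely, every limit point has the true output law, and Corollary \ref{full}(i) applies.

A covering of $M$ by itself has degree one if $M$ is simply connected or $\chi(M)\neq 0$. This gives the last assertion.
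\end{proof}

\end{document}
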